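\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmargin=3cm,vmargin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\bX}{\mathbf{X}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}

\begin{document}

\title{A Short Proof of Feature Selection Consistency for Sparse K-Means with
$\ell_\infty/\ell_0$ Penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace{-1.5cm}

\begin{abstract}
Sparse k-means with the $\ell_\infty/\ell_0$ penalty ($\ell_0$-k-means)
alternates between clustering the observations and keeping the features that
best separate the clusters. The main theorem of Chang, Wang, Li and Xu (2014)
says that it selects exactly the relevant features of a high-dimensional
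Gaussian mixture. Their argument bounds the misclassification rate through an
optimization over confusion matrices and then enumerates all nearly correct
partitions.

In this article we give a short, self-contained proof that needs neither step.
We show that the orthogonal projection attached to the estimated partition is
close to the true one, after which one triangle inequality controls every
feature. The proof covers the whole run of the algorithm, and it replaces the
constant $258$ in the growth condition on the dimension by any number above
$8$, which is sharp. The printed theorem omits two conditions that its original
proof uses. We prove it with these conditions restored, and show that it is
false without either one.
\end{abstract}

\section{Introduction}

Clustering looks for groups in unlabeled data, and k-means~\cite{macqueen} is
its most familiar tool. When features are numerous, the groups often differ
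only in some \emph{relevant features}. The remaining \emph{noise features} blur
the distances between observations, so one wants to find the groups and the
relevant features together.

Several methods serve this purpose. One can penalize a mixture
likelihood~\cite{pan}, or weight the features in the Between-Cluster Sum of
Squares (BCSS), as in the sparse k-means of Witten and
Tibshirani~\cite{witten}. Chang, Wang, Li and Xu~\cite{chang} placed an
$\ell_\infty/\ell_0$ constraint on the weights. The resulting $\ell_0$-k-means
keeps the features with the largest BCSS. A related ranking algorithm is
studied in~\cite{zhang}.

On the theoretical side, the main result of~\cite{chang} is its Theorem~5:
$\ell_0$-k-means is feature selection consistent in a Gaussian mixture, even
with exponentially many features. (The journal version~\cite{journal} states
its guarantee as a screening property. Our theorem numbers and comparisons
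refer to the 2014 version.) Later results concern consistency of the risk and
the centers for bounded data~\cite{kim}, or feature selection by other
procedures~\cite{raymaekers,liu,zhao}. We know of no shorter proof of the
theorem.

The difficulty is that the features are scored on a partition fitted to the
same data. In~\cite{chang} this is handled in three stages. First, a union
bound shows that the fitted partition has nearly maximal expected BCSS. Second,
an optimization problem over confusion matrices, whose value function has to be
inverted, turns this into a bound on the misclassification rate. Third, the
partitions with a small rate are counted by Stirling's formula, and their
entropy is balanced against tail bounds for every pair of a partition and a
feature.

In this paper we keep the idea of the first stage and remove the other two. The
BCSS of a feature is, up to a factor $2$, the squared length of its image under
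an orthogonal projection. A term-by-term comparison of two within-cluster sums
shows that the fitted projection is close to the true one. This bound applies
to all vectors at once, however they depend on the partition, so individual
features have to be examined only at the true partition.

Several of the tools are known. The projection form of k-means is
standard~\cite{zha}, and Bach and Jordan~\cite{bach} compare partitions through
their projections. The principle that a partition of low cost is close to the
best one appears in Meil\u a~\cite{meila}; see also~\cite{li}. Our
Lemma~\ref{lem:proj} is a bound of this kind. It does not use the spectral gap
needed in~\cite{meila}, which vanishes for our rank-one mean matrix when there
are more than two clusters.

Section~\ref{sec:main} describes the model and states the theorem.
Section~\ref{sec:cond} examines its conditions, and Section~\ref{sec:concl}
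concludes. The proofs are collected in Section~\ref{sec:proofs}. The proof of
the main theorem occupies Sections~\ref{sec:lemmas}--\ref{sec:pfmain} and uses
no outside result.

\section{Consistency of Sparse K-Means with $\ell_\infty/\ell_0$ Penalty}
\label{sec:main}

\subsection{Model and Notations}

Let $\bX=(x_{ij})\in\RR^{n\times p}$ have columns $\bX_1,\dots,\bX_p$, and let
$\bX_T$ be the submatrix with columns in $T\subseteq[p]=\{1,\dots,p\}$. A
\emph{partition} $\cC=\{C_1,\dots,C_K\}$ divides the $n$ observations into
$K\ge2$ nonempty clusters. There are at most $K^n$ partitions. The BCSS of
feature $j$ is
\begin{equation}\label{eq:aj}
a_j(\cC)=\frac1n\sum_{i,i'}(x_{ij}-x_{i'j})^2
-\sum_{k=1}^K\frac1{|C_k|}\sum_{i,i'\in C_k}(x_{ij}-x_{i'j})^2 .
\end{equation}

We use the Gaussian mixture model of~\cite{chang}. All probabilities are
conditional on the true partition $\cC^*$. Its proportions $\pi_k=|C_k^*|/n$
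stay bounded away from zero as $n\to\infty$, as they do almost surely for
i.i.d.\ labels. The relevant features form the set $S=\{1,\dots,p^*\}$. The
entries $x_{ij}$ are independent normal variables of variance one, with mean
$\mu_k$ if $i\in C_k^*$ and $j\in S$, and mean zero if $j\notin S$. The numbers
$\mu_1,\dots,\mu_K$ are fixed and distinct, while $p$ and $p^*$ may depend on
$n$. We write $v\in\{0,1\}^p$ for the indicator vector of $S$.

The $\ell_0$-k-means algorithm starts from $T=[p]$ and equal weights
$w_j=p^{-1/2}$. Each \emph{pass} has two steps.
\begin{itemize}
\item[(i)] Find the k-means partition $\widehat\cC_T$, which maximizes
$\sum_{j\in T}a_j(\cC)$.
\item[(ii)] Replace $T$ by the $\lfloor s\rfloor$ features with the largest
$a_j(\widehat\cC_T)$, and let $\bw$ be the indicator vector of this set.
\end{itemize}
It stops when the relative $\ell_1$ change of $\bw$ is below $10^{-4}$, and
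its output is denoted by $\bw^*$. As in the analysis of~\cite{chang}, step~(i)
is solved exactly. We take $\lfloor s\rfloor=p^*$, since otherwise $\bw^*=v$ is
impossible. Ties in either step have probability zero.

\subsection{Reformulation of BCSS by Projections}

Let $Q_\cC$ be the orthogonal projection of $\RR^n$ that replaces each
coordinate by its average over its cluster. Then
$P_\cC=Q_\cC-\frac1n\mathbf 1\mathbf 1^\top$ is an orthogonal projection of
rank $K-1$. For a matrix $Y$ with rows $y_1,\dots,y_n$, the pairwise formula
for a variance reads
\begin{equation}\label{eq:pair}
2\|Y-Q_\cC Y\|_F^2=\sum_{k=1}^K\frac1{|C_k|}\sum_{i,i'\in C_k}\|y_i-y_{i'}\|^2,
\end{equation}
where $\|\cdot\|_F$ is the Frobenius norm. Applying this formula to both terms
of \eqref{eq:aj} and using Pythagoras' theorem gives
\[
a_j(\cC)=2\|P_\cC\bX_j\|^2 .
\]
Thus $\widehat\cC_T$ maximizes $\|P_\cC\bX_T\|_F$. We abbreviate
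$P_T=P_{\widehat\cC_T}$, $P^*=P_{\cC^*}$ and $Q^*=Q_{\cC^*}$.

Put $\bar\mu=\sum_k\pi_k\mu_k$ and define the positive constants
\begin{equation}\label{eq:const}
\sigma^2=\sum_k\pi_k(\mu_k-\bar\mu)^2,\quad
\gamma=\min_{k\ne l}\frac{(\mu_k-\mu_l)^2}{1/\pi_k+1/\pi_l},\quad
\kappa=\frac{128(K+\sigma^2)\ln K}{\sigma^4}.
\end{equation}
Here $\gamma$ is the least cost of merging two true clusters, in the sense of
Ward~\cite{ward}. Subtracting $\bar\mu$ from the relevant columns changes no
$a_j$, so we may assume that
\begin{equation}\label{eq:model}
\bX=mv^\top+\bG,\qquad m_i=\mu_k-\bar\mu\ \text{ for } i\in C_k^*,
\end{equation}
where $\bG$ has independent standard Gaussian columns $g_1,\dots,g_p$. Note
that $\|m\|=\sigma\sqrt n$, $P^*m=m$ and $Q_\cC m=P_\cC m$.

\subsection{Theoretical Analysis}

For step~(i), we measure the quality of a partition by its projection.

\begin{theorem}[Partition Consistency]\label{thm:part}
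Suppose $p\le p^*n$, and fix a set $T$ with $S\subseteq T\subseteq[p]$. With
probability at least $1-2K^{-n}$,
\[
\|m-P_Tm\|^2\le n\sigma^2\sqrt{\frac{\kappa}{2p^*}}
\qquad\text{and}\qquad
\|P_T-P^*\|_F^2\le\frac{\sigma^2}{\gamma}\sqrt{\frac{2\kappa}{p^*}} .
\]
\end{theorem}

Step~(ii) then needs only the triangle inequality, and we obtain the main
theorem.

\begin{theorem}[Feature Selection Consistency]\label{thm:main}
Fix $c>8$, and let
\[
\rho=\frac{\sigma^2}{c},\qquad \eta=\frac12-\sqrt{\frac2c},\qquad
M=32\kappa\Big(\frac{1+\sigma^2}{\gamma\eta^2}\Big)^2 .
\]
Suppose $p\le p^*n$ and $p^*\ge M$. Then for $n\ge16K/(\eta\sigma)^2$,
\[
\PP\big(w_j^*=1\text{ for all }j\le p^*,\ w_j^*=0\text{ for all }j>p^*\big)
\ge1-4K^{-n}-4pe^{-\rho n}.
\]
In particular, this probability tends to $1$ if $p=o(\exp\{\rho n\})$.
\end{theorem}

The following remarks relate these statements to those of~\cite{chang}.
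\begin{itemize}
\item Theorem~5 of~\cite{chang} is printed with the conditions $p\le p^*n$,
$p^*\ge\kappa$ and $p=o(\exp\{\rho_0n\})$, where
$\rho_0=\sum_k\pi_k\mu_k^2/258$. It is deduced from Theorem~4 there, whose
proof uses two further conditions. It treats the data as centered, in which
case $\rho_0=\sigma^2/258$. It also takes $p^*$ larger than an unspecified
constant $M$ depending on the $\mu_k$ and $\pi_k$. With these conditions
restored, the theorem is the case $c=258$ of Theorem~\ref{thm:main}.
\item Exact centering is not needed. Taking $c=258/32$, we see that
Theorem~\ref{thm:main} allows the printed exponent $\rho_0$ whenever
$\bar\mu^2\le31\sigma^2$.
\item The analysis in~\cite{chang} concerns the partition computed from all
features, that is, the first pass. Theorem~\ref{thm:main} concerns the final
output, and its proof shows that the algorithm stops within two passes. It uses
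only that step~(i) returns a partition at least as good as $\cC^*$.
\end{itemize}

\section{Evaluation of the Conditions}\label{sec:cond}

The results of this section are not used in the proof of
Theorem~\ref{thm:main}. The first shows that neither restored condition can be
omitted.

\begin{theorem}\label{thm:counter}\leavevmode
\begin{itemize}
\item[(I)] If $0<c<8$, $p^*=\lceil e^{\sigma^2n/c}\rceil$ and $p=2p^*$, then
$\PP(\bw^*=v)\to0$.
\item[(II)] There are a mixture with $\bar\mu=0$ and a fixed $p^*\ge\kappa$
such that $\limsup_n\PP(\bw^*=v)<1$ for every fixed $p>p^*$.
\end{itemize}
\end{theorem}

By (I), the constant $8$ is sharp for every mixture. Moreover, two equal
clusters with means $5$ and $7$ have $\sigma^2=1$ and $\rho_0=37/258>1/7$, so
(I) with $c=7$ contradicts the printed statement for uncentered data. By (II),
centering alone does not repair that statement. For centered data, however, it
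holds as soon as the dimension diverges.

\begin{theorem}\label{thm:kappa}
Let $\rho$ be as in Theorem~\ref{thm:main}. If $p\le p^*n$, $p^*\ge\kappa$,
$p=o(\exp\{\rho n\})$ and $p\to\infty$, then $\PP(\bw^*=v)\to1$.
\end{theorem}

For centered data, our $\kappa$ is the constant derived in the appendix
of~\cite{chang}. The main text there prints it without the factor $\ln K$. The
counterexamples apply to both versions, while Theorem~\ref{thm:kappa} is proved
for the version in \eqref{eq:const}.

\section{Conclusion}\label{sec:concl}

We have proved the feature selection consistency of $\ell_0$-k-means from one
Chernoff bound and one deterministic inequality between projections.
\begin{itemize}
\item The proof uses no misclassification rate, no optimization over confusion
matrices and no count of nearly correct partitions.
\item It gives an explicit $M$, a finite-sample bound for the output of the
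algorithm, and the sharp growth exponent $\sigma^2/8$.
\end{itemize}
We have not optimized $M$. We also leave open whether the factor $\ln K$ can be
removed from Theorem~\ref{thm:kappa}.

\section{Appendix: Proofs}\label{sec:proofs}

\subsection{Auxiliary Lemmas}\label{sec:lemmas}

The first lemma is a form of the usual Chernoff bound for a noncentral
chi-square variable; compare~\cite{birge} and \cite[Lemma~3]{chang}. The second
says that a partition which nearly preserves the single vector $m$ acts almost
like $\cC^*$ on every vector.

\begin{lemma}\label{lem:tail}
Let $Y\sim\mathcal N(b,I_d)$ and $\nu=\EE\|Y\|^2=\|b\|^2+d$. For $t>0$,
\[
\PP\big(\,\big|\|Y\|-\sqrt\nu\,\big|>t\big)\le2e^{-t^2/2}.
\]
\end{lemma}

\begin{proof}
For $r>0$ put $x=r/\sqrt\nu$ and $\lambda=(1-1/x)/2$. A Gaussian integral and
the inequality $x\le e^{x-1}$ give
$\EE e^{\lambda\|Y\|^2}=x^{d/2}e^{(x-1)\|b\|^2/2}\le e^{(x-1)\nu/2}$. By
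Markov's inequality,
\[
\PP(\lambda\|Y\|^2\ge\lambda r^2)\le e^{(x-1)\nu/2-\lambda r^2}
=e^{-(r-\sqrt\nu)^2/2}.
\]
Since $\lambda$ has the sign of $r-\sqrt\nu$, the choices $r=\sqrt\nu\pm t$
bound the two tails. The lower tail is empty if $t\ge\sqrt\nu$.
\end{proof}

\begin{lemma}\label{lem:proj}
Every partition $\cC$ satisfies
$\displaystyle\|P_\cC-P^*\|_F^2\le\frac{2}{n\gamma}\|m-P_\cC m\|^2$.
\end{lemma}

\begin{proof}
For $i\in C_k^*$, row $i$ of $Q^*$ is $q_i=\mathbf 1_{C_k^*}/(n\pi_k)$. Rows in
the same true cluster coincide, and rows in clusters $k\ne l$ are at squared
distance $(1/\pi_k+1/\pi_l)/n$. Hence
$\|q_i-q_{i'}\|^2\le(m_i-m_{i'})^2/(n\gamma)$ for all $i,i'$. Comparing
\eqref{eq:pair} for $Y=Q^*$ and $Y=m$ term by term gives
\[
\|Q^*-Q_\cC Q^*\|_F^2\le\frac1{n\gamma}\|m-P_\cC m\|^2 .
\]
As $Q_\cC$ and $Q^*$ are orthogonal projections of rank $K$, the left side
equals
$K-\operatorname{tr}(Q_\cC Q^*)=\frac12\|Q_\cC-Q^*\|_F^2
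=\frac12\|P_\cC-P^*\|_F^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:part}}

\begin{proof}
For a fixed $\cC$, the matrix $P_\cC\bX_T$ is Gaussian with identity covariance
in a space of dimension $(K-1)|T|$. Its expected squared norm is
\[
\nu_\cC=p^*\|P_\cC m\|^2+(K-1)|T|=\nu^*-p^*\|m-P_\cC m\|^2,
\]
where $\nu^*=\nu_{\cC^*}\le p^*n(\sigma^2+K)$. Let $t=2\sqrt{n\ln K}$. By
Lemma~\ref{lem:tail}, except with probability $2K^ne^{-t^2/2}=2K^{-n}$, every
$\|P_\cC\bX_T\|_F$ is within $t$ of $\sqrt{\nu_\cC}$. For $\cC=\widehat\cC_T$
we have $\|P_\cC\bX_T\|_F\ge\|P^*\bX_T\|_F$, and therefore
$\sqrt{\nu^*}-\sqrt{\nu_\cC}\le2t$. Thus
\[
\|m-P_Tm\|^2=\frac{\nu^*-\nu_\cC}{p^*}\le\frac{4t\sqrt{\nu^*}}{p^*}
\le8n\sqrt{\frac{(K+\sigma^2)\ln K}{p^*}}=n\sigma^2\sqrt{\frac\kappa{2p^*}} .
\]
Lemma~\ref{lem:proj} gives the second bound.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:pfmain}

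\begin{proof}
Let $t=\sqrt{2\rho n}=(\frac12-\eta)\sigma\sqrt n$. By Lemma~\ref{lem:tail},
except with probability $4pe^{-\rho n}$, every $j\in[p]$ satisfies
\[
\|P^*g_j\|<\sqrt K+t,\qquad
\|\bX_j\|\le\sqrt{n(1+\sigma^2)}+t\le\tfrac32\sqrt{n(1+\sigma^2)} .
\]
By Theorem~\ref{thm:part} and $p^*\ge M$, except with probability $4K^{-n}$,
\[
\|P_T-P^*\|_F\le\frac{\eta\sigma}{2\sqrt{1+\sigma^2}}
\qquad\text{for } T=[p]\text{ and for }T=S .
\]
Suppose that all these bounds hold. Since $P^*\bX_j=v_jm+P^*g_j$ and
$\sqrt K\le\frac14\eta\sigma\sqrt n$, we have, for both sets $T$ and all $j$,
\[
\|P_T\bX_j-v_jm\|\le\|P^*g_j\|+\|P_T-P^*\|_F\|\bX_j\|
<\sqrt K+t+\tfrac34\eta\sigma\sqrt n\le\tfrac12\|m\| .
\]
So $\|P_T\bX_j\|$ is above $\frac12\|m\|$ for relevant features and below it
for noise features. The first pass, with $T=[p]$, therefore selects $S$. If a
second pass is made, it has $T=S$ and selects $S$ again, and the algorithm
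stops.
\end{proof}

\subsection{Proof of Theorem \ref{thm:counter}}

Below, ``with high probability'' means with probability tending to one.

\begin{proof}[Proof of (I)]
Fix $\cC$ and let $r=\sigma\sqrt n/2$, with $n$ so large that $r\ge1$. The
vectors $P_\cC\bX_j$ are independent Gaussians with identity covariance in
dimension $K-1$. Their means have norm at most $2r$ for $j\in S$ and vanish for
$j\notin S$. Consider the region $\{\|y\|<r\}$ if $j\in S$, and the region
$\{\|y\|>r\}$ if $j\notin S$. In either case the region contains an open unit
ball whose center is within $r+1$ of the mean. So $P_\cC\bX_j$ falls in it with
probability at least
\[
q=c_Ke^{-(r+2)^2/2}=e^{-\sigma^2n/8-O(\sqrt n)},
\]
where $c_K>0$ depends only on $K$. If this happens for one relevant feature and
one noise feature, then step~(ii) cannot select $S$ from $\cC$. Summing over
all partitions gives $\PP(\bw^*=v)\le2K^ne^{-qp^*}$. This tends to zero,
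because $qp^*$ grows exponentially.
\end{proof}

For (II) we take nearly coincident means, so that k-means spends its spare
clusters on noise. We use the Gaussian Poincar\'e inequality
\cite[Theorem~3.20]{blm} in the following form: an $L$-Lipschitz function of a
standard Gaussian vector has variance at most $L^2$. The last step is the
standard second-moment change of measure.

\begin{proof}[Proof of (II)]
Let $K=8$ and $\pi_k=1/8$, with $n$ a multiple of $8$. Take the means
$\pm(0.1-10^{-6}l)$, $l=1,\dots,4$, and $p^*=10^8$. Then $0.099<\sigma<0.1$ and
$\kappa<p^*$. Fix $p>p^*$. Let $T$ range over the finitely many subsets of
$[p]$ with $p\in T$ and $|T|\ge p^*$.

\emph{Step 1: k-means fits some direction of pure noise.}
Let $E\subset\RR^p$ be the space of vectors supported on $T$ and orthogonal to
$v$, and let $\Pi$ be the orthogonal projection onto $E$. Let $u$ be the
indicator of $T\cap S$ scaled to unit length, with $u=0$ if $T\cap S$ is empty.
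Then
\[
\|P_\cC\bX_T\|_F^2=\|P_\cC\bX u\|^2+\|P_\cC\bX\Pi\|_F^2 .
\]
Choose orthonormal $f_1,f_2\in E$. Group the observations by the signs of
$m_i$, $(\bX f_1)_i$ and $(\bX f_2)_i$, and let $P'$ be the projection of this
partition. The vectors $\bX f_1,\bX f_2$ are independent standard Gaussians,
and $\operatorname{sign}(m)$ lies in the range of $P'$. The law of large
numbers gives $\|P'\bX\Pi\|_F^2\ge(4/\pi-o_\PP(1))n$ and
\[
\|\bX u-P'\bX u\|^2\le\big\|\bX u-0.1\sqrt{|T\cap S|}\,
\operatorname{sign}(m)\big\|^2\le(1.01+o_\PP(1))n .
\]
Since $P_T$ is optimal, with high probability
\[
\|P_T\bX\Pi\|_F^2\ge\|P'\bX\Pi\|_F^2-\|\bX u-P'\bX u\|^2\ge n/4 .
\]
As $P_T$ has rank $7$, the squared operator norm of $P_T\bX\Pi$ is then at
least $n/28$. Fix a finite $\frac1{30}$-net $N_T$ of the unit sphere of $E$. It
follows that $\|P_T\bX f\|^2\ge n/30$ for some $f\in N_T$.

\emph{Step 2: all such directions are alike.}
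Let $\epsilon=h/\sqrt n$, with a constant $h$ to be chosen, and put
\[
V_T(f)=\max_\cC\big(\|P_\cC\bX_T\|_F^2+\epsilon\|P_\cC\bX f\|^2\big).
\]
By Step~1, $\max_{f\in N_T}V_T(f)\ge V_T(0)+\epsilon n/30$ with high
probability. By rotation invariance in $E$, the law of $V_T(f)$ is the same for
all unit $f\in E$, including the coordinate vector $e_p$. Once $\epsilon\le1$,
the function $\sqrt{V_T(f)}$ is $\sqrt2$-Lipschitz in $\bG$, so its variance is
at most $2$. Also $V_T(f)\le2\|\bX\|_F^2\le4pn$ with high probability.
Chebyshev's inequality thus gives a constant $B$, independent of $h$, such that
for large $n$, with probability at least $3/4$,
\[
|V_T(f)-V_T(e_p)|\le B\sqrt n\qquad\text{for all }T\text{ and all }f\in N_T .
\]
Take $h=120B$. Then, with probability at least $3/4-o(1)$,
\begin{equation}\label{eq:tilt}
V_T(e_p)\ge V_T(0)+\epsilon n/40\qquad\text{for all }T .
\end{equation}

\emph{Step 3: change of measure.}
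Let $\widetilde\bX$ be $\bX$ with its last column multiplied by
$\sqrt{1+\epsilon}$. The k-means projection $\widetilde P$ of
$\widetilde\bX_T$ attains $V_T(e_p)$, so \eqref{eq:tilt} forces
$\|\widetilde P\widetilde\bX_p\|^2\ge\|\widetilde P\bX_p\|^2\ge n/40$. Another
feature $j$ can reach this level only if
$\|\widetilde Pg_j\|\ge(40^{-1/2}-\sigma)\sqrt n>\sqrt n/20$. With high
probability $\sum_j\|\widetilde Pg_j\|^2\le7\|\bG\|_{\rm op}^2\le8n$, so at
most $3200$ features do so. Hence, for large $n$ and with probability at least
$1/2$, the algorithm run on $\widetilde\bX$ keeps the noise feature $p$ in
every pass.

The likelihood ratio of $\widetilde\bX$ with respect to $\bX$ has second moment
$(1-\epsilon^2)^{-n/2}\to e^{h^2/2}$. By the Cauchy--Schwarz inequality, the
algorithm run on $\bX$ keeps feature $p$ with probability at least
$\frac14e^{-h^2/2}-o(1)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:kappa}}

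The first pass is treated by rotation invariance, a device familiar from
principal component analysis~\cite{paul}.

\begin{proof}
By Theorem~\ref{thm:main} and passage to subsequences, we may assume that $p^*$
is constant. Then $p=O(n)$, and the Gram matrix of
$m/\sigma,g_1,\dots,g_{p^*}$ is $n(I+o_\PP(1))$. Put
$\bar g=\sum_{j\in S}g_j/p^*$. From $p^*\ge\kappa$ we get
$p^*\ge88(K+\sigma^2)/\sigma^4$. By Theorem~\ref{thm:part}, with high
probability $\|P_Tm\|^2\ge(1-2^{-1/2})n\sigma^2>n\sigma^2/4$ for $T=[p]$ and
$T=S$. It suffices to show that both passes select $S$.

\emph{First pass.} The projection $P=P_{[p]}$ is a function of $\bX\bX^\top$.
If $R$ is orthogonal and $Rv=v$, then $\bX R$ has the same law and the same
projection as $\bX$. So the law of $\|P\bX f\|=\|P\bG f\|$ is the same for all
unit vectors $f\perp v$. For a fixed matrix $A$, the average of $\|Af\|^4$ over
these vectors is at most $3\|A\|_F^4/(p-1)^2$. Lemma~\ref{lem:tail} gives
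$\PP(\max_\cC\|P_\cC\bG\|_F>\sqrt{Kp}+t)\le2K^ne^{-t^2/2}$, whence
$\EE\|P\bG\|_F^4=O(n^2)$. Thus $\EE\|P\bX f\|^4=O(n^2/p^2)$.

The $p$ vectors $e_j-v_jv/p^*$ are orthogonal to $v$ and have norm at most one.
Summing over them, we obtain
\[
\EE\max_j\|P\bX_j-v_jP(m+\bar g)\|^4=O(n^2/p)=o(n^2).
\]
With high probability
$\|P(m+\bar g)\|\ge\|Pm\|-\|\bar g\|\ge(\frac12-\frac19)\sigma\sqrt n$, so this
pass selects $S$.

\emph{Second pass.} Now $P=P_S$ is independent of the noise features, so
Lemma~\ref{lem:tail} gives
$\max_{j\notin S}\|P\bX_j\|=O_\PP(\sqrt{\ln p})=o_\PP(\sqrt n)$. Let
$D=\|m-Pm\|$. The Gram matrix estimate gives
$\|P\bG_S\|_F^2\le(K-1)n+o_\PP(n)$ and
$\langle Pm,\bar g\rangle\le D\sqrt{n/p^*}+o_\PP(n)$. Expanding the squares,
\[
0\le\|P\bX_S\|_F^2-\|P^*\bX_S\|_F^2
\le-p^*D^2+2D\sqrt{p^*n}+(K-1)n+o_\PP(n).
\]
Hence $D\le(1+\sqrt K+o_\PP(1))\sqrt{n/p^*}$. Since $(1+\sqrt K)^2\le3K$ and
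$p^*\ge88K/\sigma^4$, we have $D\le\sigma^2\sqrt n/5$ with high probability.
Therefore each $j\in S$ satisfies
\[
\sigma\sqrt n\,\|P\bX_j\|\ge\langle Pm,\bX_j\rangle
\ge\|Pm\|^2+\langle m,g_j\rangle-D\|g_j\|
\ge\big(\tfrac14-\tfrac15-o_\PP(1)\big)n\sigma^2,
\]
and this pass also selects $S$ with high probability.
\end{proof}

\end{document}
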